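# Which objective functions guarantee an extreme point solution of a bilevel problem?

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine the pairs of objective functions for which the optimistic bilevel problem over every polytope has an extreme point optimal solution. The lower level solution need not be unique. We assume only that both functions are continuous on an open convex set and that the upper level one is not constant on any nonempty open subset. Without coupling constraints, it suffices to check the property on segments and trapezoids. It holds exactly when the usual quasiconcavity conditions are met and the domain is covered by regions, fitting together in a precise way, in which the follower agrees with the leader, opposes the leader or ranks decisions by a linear function. If the domain does not restrict the lower level variables, the property forces the leader's payoff to be the one produced by a fixed linear, possibly zero, lower level objective. With coupling constraints, the follower must rank decisions by a fixed linear function outside an indifference region, which we describe.

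**Keywords** Bilevel programming · Extreme point · Quasiconcave · Optimistic approach · Coupling constraints

**Mathematics Subject Classification** 90C26 · 90C30

## 1 Introduction

A bilevel problem describes a decision taken in two stages. A leader fixes $x_1\in\mathbb R^{n_1}$, a follower replies with a decision $x_2\in\mathbb R^{n_2}$ that is optimal for a second objective, and the leader's cost depends on both. In the optimistic approach, the follower's ties are resolved in the leader's favor. The problem is then

$$
\begin{aligned}
\min_{x_1,x_2}\quad & f_1(x_1,x_2)\\
\text{s.t.}\quad & (x_1,x_2)\in R,\\
& x_2\in\operatorname{argmin}_y\{f_2(x_1,y):(x_1,y)\in S\}.
\end{aligned}\tag{1}
$$

Here $S$ is a polytope and $R$ is a polyhedron in $\mathbb R^n$, where $n=n_1+n_2$ and $n_1,n_2\ge1$. The inequalities defining $R$ are the coupling constraints. For background we refer to Bard [1] and Dempe [8].

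Enumerative methods rely on the existence of an optimal solution at a vertex of $R\cap S$. With one level, Martos [11] showed that this happens for all polytopes exactly when the continuous objective is quasiconcave. With two levels, it happens for linear objectives; see Bialas and Karwan [4], Savard [13] and Xu [14]. Calvete and Galé [5] proved it for quasiconcave objectives when the follower's reply is always unique. Calvete, Galé, Dempe and Lohse [7] extended this to coupling constraints, gave a converse under the uniqueness assumption, and showed that a single tie can destroy the property. Linear fractional objectives are studied in [3,6]. Basu et al. [2] answer a different converse question by describing the feasible sets that linear bilevel problems can represent.

A linear follower may have many ties, and none of them does harm. We ask which other pairs $(f_1,f_2)$ behave in this way. To our knowledge this question has not been considered. The converse in [7] does not address it, since its uniqueness hypothesis excludes even linear followers when $n_2\ge2$ (Remark 1). We answer it for continuous functions on an open convex set, provided that $f_1$ is not constant on any nonempty open subset. No differentiability is required.

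Section 2 fixes the setting and explains the role of ties. Section 3 gives the characterization without coupling constraints. Section 4 makes it explicit for objectives defined for all $x_2$ and for linear fractional objectives. Section 5 gives the characterization with coupling constraints, and Section 6 contains the conclusions.

## 2 Ties in the lower level problem

Throughout the paper, $C\subseteq\mathbb R^n$ is nonempty, open and convex, $f_1,f_2:C\to\mathbb R$ are continuous, and we assume:

**(H)** $f_1$ is not constant on any nonempty open subset of $C$.

Every nonconstant real analytic function satisfies (H).

Let $\pi(x_1,x_2)=x_1$ and $V=\{0\}\times\mathbb R^{n_2}$. The *fiber* through $p\in C$ is $C_p=C\cap(p+V)$. For a nonempty polytope $S\subset C$, put $S_p=S\cap(p+V)$ and

$$\mathrm{IR}(S)=\{p\in S: f_2(p)\le f_2(q)\text{ for all }q\in S_p\}.$$

This set is compact [7, Theorem 1], and (1) minimizes $f_1$ over $R\cap \mathrm{IR}(S)$. We study two properties of the pair $(f_1,f_2)$.

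**(E)** For every nonempty polytope $S\subset C$, problem (1) with $R=\mathbb R^n$ has an optimal solution at a vertex of $S$.

**(EC)** For every polytope $S\subset C$ and polyhedron $R$ with $R\cap\mathrm{IR}(S)\ne\emptyset$, problem (1) has an optimal solution at a vertex of $R\cap S$.

The quasiconcavity condition used in [7] takes the following form.

**(Q)** $f_1$ is quasiconcave on $C$, and $f_2$ is quasiconcave on every fiber.

*Remark 1* Theorem 4 of [7] derives (Q) from the extreme point property together with uniqueness of the reply for *every* admissible $S\subseteq C$. If $n_2\ge2$, no pair on an open set satisfies this hypothesis. Indeed, a continuous real function on a fiber cannot be injective, so $f_2(p)=f_2(q)$ for two distinct points of a fiber. By (Q), both are optimal replies when $S=[p,q]$. A characterization over all polytopes must therefore allow ties.

The next example shows how a tie can cause failure.

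*Example 1* Let $C=\{x_2>0\}\subset\mathbb R^2$, $f_1=x_1-3x_2$, $f_2=x_1/x_2$ and $S=[-1,1]\times[1,2]$. The follower chooses $x_2=1$ if $x_1<0$, chooses $x_2=2$ if $x_1>0$, and is indifferent if $x_1=0$. The only optimal solution is $(0,2)$, which is not a vertex. It lies where a disagreement between the two players ends in a tie.

We introduce some terms for this situation. For $v\in V\setminus\{0\}$, a *$v$-pair* is a pair $(p,q)\in C\times C$ such that $q-p$ is a positive multiple of $v$. The $v$-pairs form a relatively open convex set $P_v$. Such a pair is *rising* if $f_1(p)<f_1(q)$. A rising pair is a *conflict* if $f_2(p)>f_2(q)$. Both conditions are open. Example 1 violates the following persistence condition.

**(P)** For each $v\in V\setminus\{0\}$, every rising $v$-pair that is a limit of conflicts in $P_v$ is a conflict.

The convex hull $S$ of the four points of two $v$-pairs lying in different fibers is called a *vertical trapezoid*. If $(p,q)$ is a convex combination of these two pairs, then $S_p=[p,q]$. Hence, under (Q),

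$$p\in\mathrm{IR}(S)\iff f_2(p)\le f_2(q).\tag{2}$$

For $p\in C$ and $w\in\mathbb R^n$, define

$$W(p)=\{q\in C:f_1(q)>f_1(p)\},\qquad A(p)=\{\lambda(q-p):\lambda>0,\ q\in W(p)\},$$

and $O_w=\{p\in C:w\in A(p)\}$. The condition $w\in A(p)$ is open in $(p,w)$. If $f_1$ is quasiconcave, $A(p)$ is a convex cone, possibly empty, that does not contain $0$.

We also need an elementary observation. A quasiconcave function on an open convex set that has a local minimizer is constant on some nonempty open set. The reason is that the points with a larger value form a convex set, which misses an open half-ball centered at the minimizer.

**Lemma 1** *Let $f_1$ be quasiconcave.*

(a) *If $f_1(p)\ge t$ and $f_1(q)>t$, then $f_1>t$ on $(p,q]$. In particular, $w\in A(p)$ implies $f_1(p+\varepsilon w)>f_1(p)$ for all small $\varepsilon>0$.*

(b) *If $p\in O_w$, $\lambda>0$ and $p'=p-\lambda w\in C$, then $f_1(p')<f_1(p)$ and $p'\in O_w$.*

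*Proof* Every $r\in(p,q]$ is interior to the convex set $\{f_1\ge t\}$. If $f_1(r)=t$, then $r$ is a local minimizer, contradicting (H). This proves (a). If $f_1(p')\ge f_1(p)$ in (b), then (a), applied to $p'$ and $p+\varepsilon w$, gives $f_1(p)>f_1(p)$. ∎

The next lemma is the classical face property of linear bilevel programming [4,13].

**Lemma 2** *Let $c\in V$, let $G$ be a face of $S$, and let $p\in\operatorname{ri}G$ minimize $c^\top q$ over $q\in S_p$. Then every $p'\in G$ minimizes $c^\top q$ over $q\in S_{p'}$.*

*Proof* Write $p=\theta p'+(1-\theta)p''$ with $p''\in G$ and $0<\theta\le1$. If $q'\in S_{p'}$ improved on $p'$, then $\theta q'+(1-\theta)p''\in S_p$ would improve on $p$. ∎

## 3 Bilevel problems without coupling constraints

We first examine what segments and trapezoids reveal about the objectives.

**Lemma 3** *If the requirement in* (E) *holds for all segments and vertical trapezoids in $C$, then* (Q) *and* (P) *hold.*

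*Proof* As in [7], segments give (Q). A segment inside a fiber has an endpoint minimizing $f_2$, so $f_2$ is quasiconcave on fibers. Any other segment satisfies $\mathrm{IR}(S)=S$, so it has an endpoint minimizing $f_1$. By continuity the latter holds for all segments, and $f_1$ is quasiconcave.

Fix $v\in V\setminus\{0\}$, and let $(p,q)$ be a rising $v$-pair that is not a conflict. We claim that

$$(p',q')\in P_v,\quad p-p'\in A(p),\quad f_1(q')>f_1(p)\quad\Longrightarrow\quad f_2(p')\le f_2(q').\tag{3}$$

Suppose that $(p',q')$ violates (3). After a small translation of this pair, we may assume $\pi(p')\neq\pi(p)$. Put

$$(p'',q'')=(p,q)+\varepsilon\,(p-p',\,q-q').$$

For small $\varepsilon>0$ this is a $v$-pair with $p'',q''\in W(p)$. Let $S$ be the trapezoid with vertices $p',q',p'',q''$. By (2), $p\in\mathrm{IR}(S)$ and $p'\notin\mathrm{IR}(S)$. The other three vertices lie in $W(p)$. Thus no vertex is optimal, and this contradiction proves (3).

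Next we show that, on a line $L$ parallel to $v$, either all rising $v$-pairs are conflicts or none is. Order $L$ in the direction $v$. By Lemma 1(b), $I=L\cap O_v$ is an initial open interval of $L\cap C$, and $f_1$ is strictly increasing on $I$. Call $p\in I$ *good* if some rising $v$-pair $(p,q)$ is not a conflict.

Let $p$ be good, let $(p,q')$ be any rising $v$-pair, and let $p'\in I$ precede $p$. By (3), $f_2(p')\le f_2(q')$, so $p'$ is good. Letting $p'\to p$ shows that $(p,q')$ is not a conflict. Hence the good points are those at which no conflict in $P_v$ starts, and they form an initial interval that is closed in $I$.

If this interval were nonempty and different from $I$, it would have a last point $p_0$. Any two later points of $I$ would form a conflict, so $f_2$ would be strictly decreasing on $I$ after $p_0$. By continuity a conflict would start at $p_0$, a contradiction. This proves the assertion about $L$.

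Finally, suppose that conflicts $(p_k,q_k)\in P_v$ converge to a rising pair $(p,q)$ that is not a conflict. Fix $\delta>0$ with $p-\delta v\in C$. For large $k$, the pair $(p_k-\delta v,q_k)$ is rising and lies on the line of $(p_k,q_k)$, so it is a conflict. Moreover, $p-(p_k-\delta v)\to\delta v\in A(p)$ and $f_1(q_k)\to f_1(q)>f_1(p)$. This contradicts (3) for large $k$. ∎

We call a point $p\in C$

- *cooperative* if no rising pair starting at $p$ is a conflict;
- *adversarial* if every rising pair starting at $p$ is a conflict;
- *mixed* if it is neither cooperative nor adversarial.

A point is both cooperative and adversarial exactly when it maximizes $f_1$ on its fiber. The cooperative points always form a closed subset of $C$.

Assume for the moment (Q) and (P). Among the rising $v$-pairs, the conflicts then form an open and closed set. The rising $v$-pairs starting at a given $p\in O_v$ form an interval, so all of them are conflicts or none is. Let $N(p)$ be the set of $v\in A(p)\cap V$ for which they are conflicts. It is an open cone in $V$. By connectedness and Lemma 1(b), we obtain:

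**(M)** If $v\in V$ and $B\subseteq O_v$ is convex, then $v\in N(p)$ for all $p\in B$ or for none. In the first case $f_2$ is strictly decreasing along $v$ in $B$. In the second it is nondecreasing along $v$ in $B$.

For a unit vector $c\in V$, let $\Lambda_c$ be the set of points having a neighborhood in which

$$\operatorname{sign}\big(f_2(r')-f_2(r)\big)=\operatorname{sign}c^\top(r'-r)\quad\text{whenever }r'-r\in V.$$

The sets $\Lambda_c$ are open and pairwise disjoint, and

$$p\in\Lambda_c\quad\Longrightarrow\quad N(p)=\{v\in A(p)\cap V:c^\top v<0\}.\tag{4}$$

The following lemma is the central step. It shows that partial disagreement at one point forces the follower to be linear there, in comparisons with the whole fiber.

**Lemma 4** *Assume* (Q) *and* (P), *and let $p$ be mixed. There is a unit vector $c\in V$ such that:*

(a) *$p\in\Lambda_c$, and $c^\top v_0=0$ for some $v_0\in A(p)\cap V$;*

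(b) *the set $Z=\{r\in C_p:c^\top r=c^\top p\}$ is contained in $\Lambda_c$;*

(c) *$\operatorname{sign}(f_2(q)-f_2(p))=\operatorname{sign}c^\top(q-p)$ for every $q\in C_p$.*

*Proof* (a) If $v,w\in N(p)$, then (M) gives

$$f_2(p)>f_2(p+\varepsilon v)>f_2(p+\varepsilon v+\varepsilon w)$$

for small $\varepsilon>0$. Since $v+w\in A(p)$, we get $v+w\in N(p)$. The same argument with $\le$ in place of $>$ applies to the complement of $N(p)$ in $A(p)\cap V$. Thus $A(p)\cap V$ is partitioned into two nonempty convex cones, of which $N(p)$ is open. Separating them yields a unit vector $c\in V$ with

$$N(p)=\{v\in A(p)\cap V:c^\top v<0\}.$$

By convexity, $A(p)\cap V$ contains some $v_0$ with $c^\top v_0=0$.

Choose an open ball $B$ around $p$ and an open neighborhood $U$ of $v_0$ in $V$ such that $B\subseteq O_v$ for all $v\in U$. By (M), in $B$ the function $f_2$ strictly decreases along $v\in U$ if $c^\top v<0$, and is nondecreasing otherwise. By continuity, it is constant along $v$ if $c^\top v=0$.

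The set $U$ contains a basis $u_1,\dots,u_{n_2}$ of $V$ with $c^\top u_i=0$ for $i<n_2$ and $c^\top u_{n_2}<0$. Two points $r,r'$ of one fiber that are sufficiently close to $p$ are joined inside $B$ by successive steps parallel to these vectors. Only the last step can change $f_2$, and the change has the sign of $c^\top(r'-r)$. Hence $p\in\Lambda_c$.

(b) Let $r\in Z$, and suppose first that $f_1(r)>f_1(p)$. Put $v=r-p$. For $p'$ near $p$ and $w\in V$ near $v$, the pair $(p',p'+w)$ is rising. By (4), it is a conflict exactly when $c^\top w<0$. Since $c^\top v=0$, continuity gives $f_2(p'+v)=f_2(p')$ for all $p'$ near $p$. Therefore $r\in\Lambda_c$.

Suppose now that $f_1(r)\le f_1(p)$. By (a), there is $r_1\in Z\cap W(p)$. Choose $r_2\in(r,r_1)$ with $f_1(p)<f_1(r_2)<f_1(r_1)$. By the first case, $r_2\in\Lambda_c$. Put $v=r_1-r$. Lemma 1(b) gives $[r,r_2]\subset O_v$, and compactness gives $[r,r_2]\subset O_w$ for all $w\in V$ near $v$. For these $w$, (M) and (4) show that

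$$w\in N(r)\iff c^\top w<0.$$

Thus $r$ is mixed, and by (a) it belongs to some $\Lambda_{c'}$. By (4), the half-spaces of $V$ defined by $c$ and $c'$ coincide near $v$, which is a boundary point of the first. Hence $c'=c$.

(c) By (b), $f_2$ is locally constant, hence constant, on $Z$. Suppose that $f_2(q)=f_2(p)$ for some $q\in C_p\setminus Z$. Since $f_1$ is not constant on $Z$, there is $r\in Z$ with $f_1(r)\ne f_1(q)$. One of the pairs $(r,q)$ and $(q,r)$ is rising and is not a conflict. But $f_2$ is strictly monotone near $r$ on the line through $r$ and $q$. Arbitrarily small moves of $r$ along that line therefore turn this pair into a conflict, contrary to (P).

Consequently $f_2-f_2(p)$ has no zero on either of the two convex parts of $C_p\setminus Z$. Its sign on each part is determined by $p\in\Lambda_c$. ∎

We can now characterize (E).

**Theorem 1** *Under* (H), *the following statements are equivalent.*

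(i) *Property* (E) *holds.*

(ii) *The requirement in* (E) *holds for all segments and vertical trapezoids in $C$.*

(iii) *Conditions* (Q) *and* (P) *hold.*

(iv) *Condition* (Q) *holds, the adversarial points form a closed subset of $C$, and for each connected component $D$ of the set of mixed points there is $c\in V\setminus\{0\}$ such that*

$$\operatorname{sign}\big(f_2(q)-f_2(p)\big)=\operatorname{sign}c^\top(q-p)\quad\text{for }p\in D,\ q\in C_p,\tag{5a}$$

$$\text{a rising pair }(p,q)\text{ with }p\in C\cap\operatorname{cl}D\text{ is a conflict}\iff c^\top(q-p)<0.\tag{5b}$$

*Proof* Clearly (i) implies (ii), and (ii) implies (iii) by Lemma 3.

Assume (iii). If $p$ is not adversarial, some $v\in A(p)\cap V$ lies outside $N(p)$. By (M), this remains true near $p$. Hence the adversarial points form a closed set. The disjoint open sets $\Lambda_c$ cover the mixed points, so each component $D$ lies in one of them. Lemma 4(c) gives (5a). If $p\in C\cap\operatorname{cl}D$ and $v\in A(p)\cap V$, a small ball around $p$ lies in $O_v$ and meets $D$. Then (M) and (4) give (5b). This proves (iv).

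Assume (iv). The set of mixed points is then open, and so are its components. Let $S\subset C$ be a nonempty polytope, $t$ the optimal value and $\Omega$ the compact set of optimal solutions. Choose $p\in\Omega$ such that $\pi(p)$ is an extreme point of $\operatorname{conv}\pi(\Omega)$.

It suffices to find a face of $S$ that lies in one fiber, meets $\mathrm{IR}(S)$, and on which $f_1\le t$. By (Q), $f_2$ attains its minimum over such a face at a vertex. That vertex belongs to $\mathrm{IR}(S)$ and is optimal.

*Case 1: $p$ is adversarial.* We argue as for max-min problems (cf. Falk [9]). Since $p\in\mathrm{IR}(S)$, we have $f_1\le t$ on $S_p$. The convex set $\pi(S\cap W(p))$ therefore misses $\pi(p)$, so it misses a vertex of $\pi(S)$. The part of $S$ above that vertex is a face of the required kind.

*Case 2: $p$ is not adversarial.* Let $G$ be the face of $S$ with $p\in\operatorname{ri}G$. Let $G_0\subseteq\operatorname{ri}G$ be a ball in $\operatorname{aff}G$, centered at $p$, that contains no adversarial point. We claim:

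$$p'\in G_0,\ \ f_1\le t\text{ on }[p',p]\quad\Longrightarrow\quad f_1(p')=t\ \text{ and }\ \pi(p')\in\pi(\Omega).\tag{6}$$

To prove (6), it is enough to find a point of $\mathrm{IR}(S)\cap S_{p'}$ at which $f_1$ is at most $f_1(p')$.

Suppose that $p'$ is cooperative, and take $r\in\mathrm{IR}(S)\cap S_{p'}$. If $f_1(r)\le f_1(p')$, we are done. Otherwise $f_2(p')\le f_2(r)$, and $p'$ itself lies in $\mathrm{IR}(S)$.

Suppose that $p'$ is mixed, with component $D$ and vector $c$. We show that some $p''\in[p',p]$ minimizes $c^\top q$ over $q\in S_{p''}$. If $[p',p]\subset D$, then $p''=p$ does so by (5a). Otherwise let $p''$ be the first point outside $D$ on the way from $p'$ to $p$. It belongs to $\operatorname{cl}D$ and is neither mixed nor adversarial, so it is cooperative. For $q\in C_{p''}$ we have

$$
\begin{aligned}
c^\top q\ge c^\top p''&\ \Longrightarrow\ f_2(q)\ge f_2(p''),\\
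c^\top q< c^\top p''&\ \Longrightarrow\ f_2(q)\le f_2(p'')\ \text{ and }\ f_1(q)<f_1(p'').
\end{aligned}\tag{7}
$$

The inequalities for $f_2$ follow by applying (5a) to $p_k$ and $p_k+q-p''$, where $p_k\in D$ tends to $p''$. For the inequality for $f_1$, suppose that $c^\top q<c^\top p''$ and $f_1(q)\ge f_1(p'')$. Since $p''$ is not adversarial, there is $q_1\in C_{p''}\cap W(p'')$. By Lemma 1(a) and (5b), $(p'',s)$ is a conflict for $s\in(q,q_1]$ close to $q$. This is impossible because $p''$ is cooperative, so (7) holds.

Now suppose that some $q\in S_{p''}$ has $c^\top q<c^\top p''$, and take $r\in\mathrm{IR}(S)\cap S_{p''}$. Since $f_1(r)\ge t\ge f_1(p'')$, (7) forces $c^\top r\ge c^\top p''$. Then $f_2(q)\le f_2(p'')\le f_2(r)$, so $q\in\mathrm{IR}(S)$. But $f_1(q)<t$, a contradiction.

Thus $p''$ is a minimizer as claimed. Since $p''\in\operatorname{ri}G$, Lemma 2 and (5a) give $p'\in\mathrm{IR}(S)$. This proves (6).

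If some $q\in G$ had $f_1(q)>t$, then Lemma 1(b) would give $f_1(p-\varepsilon(q-p))<t$ for all small $\varepsilon>0$, contrary to (6). Hence $f_1\le t$ on $G$, and (6) yields $\pi(G_0)\subseteq\pi(\Omega)$. As $G_0$ is symmetric about $p$ and $\pi(p)$ is extreme, $\pi(G_0)=\{\pi(p)\}$. Therefore $G$ lies in one fiber and is a face of the required kind. ∎

Assumption (H) cannot be dropped from Theorem 1.

*Example 2* Let $C=\mathbb R^2$, $f_1=\max\{0,x_2\}$ and $f_2=-(x_2+1)^2$. The conflicts $((0,-3+\varepsilon),(0,1))$ converge to a rising pair on which $f_2$ is tied, so (P) fails. Nevertheless (E) holds.

To see this, let $l$ and $u$ be the lower and upper boundary functions of a polytope $S$. The reply $l(x_1)$ is optimal exactly when $l(x_1)+u(x_1)\le-2$. If this never occurs, $\mathrm{IR}(S)$ is the upper boundary, a union of faces, and a vertex is optimal. Otherwise it occurs at a vertex of the lower boundary, because $l+u$ is concave wherever $l$ is affine. At that vertex $l\le-1$, so $f_1=0$ and the vertex is optimal.

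## 4 Two classes of objective functions

When the objectives are defined for all values of $x_2$, a single vector describes all conflicts.

**Theorem 2** *Assume* (H), *and let $C=X\times\mathbb R^{n_2}$ with $X$ open and convex. Then* (E) *holds if and only if* (Q) *holds and there is $c\in V$, possibly zero, such that*

$$\text{a rising pair }(p,q)\text{ is a conflict}\iff c^\top(q-p)<0.\tag{8}$$

*Proof* Condition (8) implies (P), so sufficiency follows from Theorem 1. Conversely, (E) gives (Q) and (P).

Let $v\in A(p)\cap V$ and $q\in W(p)$. The ray $\{q-\lambda v:\lambda\ge0\}$ lies in $C$, and it must leave $W(p)$. Otherwise $-v$ would be a recession direction of the open convex set $W(p)$ [12, Corollary 8.3.1], and $p+\varepsilon v\in W(p)$ would imply $p\in W(p)$. In particular, every point of $W(p)$ is the second point of a rising $v$-pair.

Whether such a pair is a conflict depends only on its line, by (M) and Lemma 1(b). By (M), the answer is also unchanged by small translations of the pair. It is therefore the same for all second points in the connected set $W(p)$. The sets $W(p)$ with $p\in O_v$ are nonempty and nested, so the answer depends only on $v$. Thus the open cone $N=\bigcup_pN(p)$ satisfies

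$$N(p)=N\cap A(p)\quad\text{for all }p\in C.$$

If $N=\emptyset$, take $c=0$.

Suppose that there is a mixed point $p$, with $c$ and $v_0$ as in Lemma 4. Given $q\in W(p)$, choose $r=q-\lambda v_0\in O_{v_0}$. Every $w\in V$ near $v_0$ lies in $A(r)\cap A(p)$, and belongs to $N$ exactly when $c^\top w<0$. Hence $r$ is mixed with the same vector $c$, and Lemma 4(b) gives $q\in\Lambda_c$. So $W(p)\subseteq\Lambda_c$.

Now let $v\in A(p')\cap V$ for an arbitrary $p'$, and take $q\in W(p)\cap W(p')$. The ray from $q$ in the direction $-v$ leaves $W(p')$, so it contains a point $r$ with

$$\max\{f_1(p),f_1(p')\}<f_1(r)<f_1(q).$$

Then $r\in\Lambda_c\cap O_v$. By (4), $v\in N$ exactly when $c^\top v<0$, which is (8).

Finally, suppose that $N\neq\emptyset$ and that no point is mixed. Let a conflict start at $p$. Then all points near $p$ are adversarial. Choose $q\in C_p\cap W(p)$ close to $p$, and let $p'$ be a point of $C_p\setminus W(p)$ nearest to $q$. Then $p'$ is adversarial and $f_1(p')=f_1(p)$. The open ball of the fiber with center $q$ and radius $\|p'-q\|$ lies in $W(p')$. With $c=p'-q$, it follows that $N$ contains $\{v\in V:c^\top v<0\}$.

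If the open set $N$ were larger, it would contain opposite vectors $v$ and $-v$. By the nesting used above, some point $s$ would then be the second point of two conflicts $(s-\lambda v,s)$ and $(s+\mu v,s)$, with $\lambda,\mu>0$. This contradicts the quasiconcavity of $f_2$ on $C_s$. Hence (8) holds. ∎

The leader's payoff at $x_1\in\pi(S)$ is

$$\psi_S(x_1)=\min\{f_1(p):p\in\mathrm{IR}(S),\ \pi(p)=x_1\}.$$

We write $g\sim h$ if the functions $g$ and $h$ order every fiber in the same way, and we put $L_c(p)=c^\top p$.

**Corollary 1** *Assume* (H), *and let $C=X\times\mathbb R^{n_2}$.*

(a) *If* (E) *holds, there is $c\in V$ such that replacing $f_2$ by $L_c$ leaves $\psi_S$ unchanged for every polytope $S\subset C$.*

(b) *Suppose that neither $f_1$ nor $f_2$ is constant on a nonempty open subset of a fiber. Then* (E) *holds if and only if $f_1$ is quasiconcave and either $f_2\sim f_1$ or $f_2\sim L_c$ for some $c\in V\setminus\{0\}$.*

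*Proof* (a) Take $c$ from (8). Over the part of $S$ above $x_1$, let $a$ minimize $(f_2,f_1)$ and let $b$ minimize $(L_c,f_1)$, both lexicographically. If $f_1(a)<f_1(b)$, then $(a,b)$ is not a conflict, so $c^\top a\le c^\top b$. This contradicts the choice of $b$. If $f_1(b)<f_1(a)$, then (8) gives $f_2(b)\le f_2(a)$, contradicting the choice of $a$.

(b) Sufficiency follows from Theorem 2. For necessity, take $c$ from (8). Put $g=f_1$ if $c=0$, and $g=L_c$ otherwise.

No two points of a fiber satisfy $g(p)<g(q)$ and $f_2(p)>f_2(q)$. For $c=0$ this is (8). For $c\ne0$, we may perturb $q$ in its fiber so that $f_1(p)\ne f_1(q)$, and then one of $(p,q)$ and $(q,p)$ violates (8).

By the observation preceding Lemma 1, neither $g$ nor $f_2$ has a local minimizer on a fiber. If one of them were tied on a pair that the other orders strictly, a small perturbation would produce a pair ordered oppositely by the two functions. Hence $f_2\sim g$. ∎

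On other domains, different kinds of behavior can coexist, and the description in Theorem 1(iv) is needed.

*Example 3* Let $n_1=1$, $x_2=(y,z)$, $C=\{z>0\}$ and

$$f_1=\frac yz,\qquad h=\begin{cases}y,&y\le0,\\ y/z,&y\ge0.\end{cases}$$

The upper and lower level sets of $h$ are intersections of $C$ with half-spaces. Thus (Q) holds for $f_2=h$ and for $f_2=-h$. Points with $y\ge0$ are cooperative in the first case and adversarial in the second. In both cases the mixed points are those with $y<0$, and (5a)–(5b) hold with $c=\pm(0,1,0)$. Hence both pairs have property (E).

Neither pair satisfies (8). The region $y<0$ determines the direction of $c$, while from points with $y>0$ there are rising pairs that increase $y$ and others that decrease it.

For linear fractional objectives, the answer is again explicit.

**Corollary 2** *Let $f_1=\alpha/\beta$ and $f_2=\gamma/\delta$, where $\alpha,\beta,\gamma,\delta$ are affine and $\beta,\delta>0$ on $C$. Suppose that $f_1$ is not constant on any fiber. Then* (E) *holds if and only if $f_2\sim L_c$ for some $c\in V$, or $f_2$ is a strictly monotone function of $f_1$.*

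*Proof* Conditions (H) and (Q) hold, and each of the stated alternatives implies (P). Conversely, assume (P). For $v\in V$, consider the affine functions

$$m_v=(\partial_v\alpha)\beta-(\partial_v\beta)\alpha,\qquad \ell_v=(\partial_v\gamma)\delta-(\partial_v\delta)\gamma,$$

which depend linearly on $v$. For a $v$-pair $(p,q)$, the differences $f_1(q)-f_1(p)$ and $f_2(q)-f_2(p)$ have the signs of $m_v(p)$ and $\ell_v(p)$, respectively.

Let $U$ be the open set of those $v\in V$ for which $\ell_v$ takes both positive and negative values on $C$. If $U=\emptyset$, each $\ell_v$ has constant sign on the open set $C$. Fix $p_0\in C$ and define $c$ by $c^\top v=\ell_v(p_0)$. Then $f_2\sim L_c$.

Otherwise $U$ spans $V$. For $v\in U$, condition (P) applied to $v$ and $-v$ forces $m_v$ to vanish on $C\cap\{\ell_v=0\}$. Thus $m_v$ is a multiple of $\ell_v$. If the functions $m_v$, $v\in U$, spanned a space of dimension at most one, all $m_v$, $v\in V$, would have a common zero in $C$. Then $f_1$ would be constant on the fiber through it.

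So they span a space of dimension two, which must equal both $\operatorname{span}\{\alpha,\beta\}$ and $\operatorname{span}\{\gamma,\delta\}$. Hence $f_2=(af_1+b)/(a'f_1+b')$ with $ab'\neq a'b$ and denominator $\delta/\beta>0$. This is a strictly monotone function of $f_1$. ∎

## 5 Bilevel problems with coupling constraints

Coupling constraints can confine the leader to one edge of a trapezoid. This gives a stronger test, which few followers pass.

**Theorem 3** *Under* (H), *property* (EC) *holds if and only if $f_1$ is quasiconcave and there are $c\in V\setminus\{0\}$ and an open convex set $K\subseteq C$, possibly empty, such that:*

(a) *$K\cup\{p\in C:f_1(p)>t\}$ is convex for every $t\in\mathbb R$;*

(b) *for all $p\in C$ and $q\in C_p$,*

$$f_2(p)>f_2(q)\iff p\in K\ \text{ and }\ c^\top p>c^\top q.$$

*Proof* Suppose that the conditions hold. By (b), $\mathrm{IR}(S)$ consists of $S\setminus K$ together with the points $p\in S$ that minimize $L_c$ on $S_p$. Let $p$ be optimal for (1).

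If $p$ minimizes $L_c$ on $S_p$, let $G$ be the face of $S$ with $p\in\operatorname{ri}G$. By Lemma 2, the face $R\cap G$ of $R\cap S$ is feasible. By quasiconcavity, one of its vertices is optimal.

If $p\notin K$, the convex set $K\cup W(p)$ misses $p$, so it misses a vertex of $R\cap S$. That vertex is feasible and optimal. This proves (EC).

Conversely, assume (EC). Then (E), and hence (Q), holds. We construct $K$ and $c$ in four steps.

*Step 1.* For $v\in V\setminus\{0\}$ and $t\in\mathbb R\cup\{+\infty\}$, the following relatively open subset of $P_v$ is convex:

$$U_v^t=\{(p,q)\in P_v: f_2(p)>f_2(q)\ \text{ or }\ f_1(p)>t\}.$$

Suppose that a proper convex combination $(p,q)$ of $(p',q'),(p'',q'')\in U_v^t$ lies outside this set. By translating the two pairs slightly in opposite directions while keeping $(p,q)$ fixed, we may assume that they lie in different fibers. Let $S$ be their trapezoid and let $R=[p',p'']$. By (2), $p$ is feasible, and $f_1(p)\le t$. Each endpoint of $R$ is infeasible or has value greater than $t$. This contradicts (EC).

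*Step 2.* Let $K_v$ be the open convex set of first points of pairs in $U_v^{+\infty}$. We show that, for every $v$-pair,

$$f_2(p)>f_2(q)\iff p\in K_v.\tag{9}$$

Let $(p,q)$ and $(p,r)$ be $v$-pairs with $f_2(p)\le f_2(q)$, and suppose that there is $w\in A(p)$. Put $t=f_1(p)$, so that $(p,q)\notin U_v^t$. For small $\delta>0$, prolong the segment from $(p-\delta w,r-\delta w)$ slightly beyond $(p,q)$. By Lemma 1(a), we reach a pair in $U_v^t$. Step 1 then gives $(p-\delta w,r-\delta w)\notin U_v^t$. Letting $\delta\to0$, we obtain $f_2(p)\le f_2(r)$.

Thus (9) holds whenever $p$ is not a global maximizer of $f_1$. By (H), such points are dense. Hence $U_v^{+\infty}$ is dense in $\{(p,q)\in P_v:p\in K_v\}$. Both sets are relatively open and convex, so they are equal, and (9) follows. Projecting $U_v^t$ onto the first point also shows that

$$K_v\cup\{f_1>t\}\ \text{ is convex for every }t.\tag{10}$$

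*Step 3.* Let $K=\bigcup_vK_v$. This set is open, and the points of $C\setminus K$ are the minimizers of $f_2$ on their fibers.

To see that $K$ is convex, take $p',p''\in K$, put $R=[p',p'']$, and choose a polytope $S\subset C$ containing $R$ in its interior. By (9), neither endpoint of $R$ lies in $\mathrm{IR}(S)$. Property (EC) forces $R\cap\mathrm{IR}(S)=\emptyset$, and hence $R\subset K$.

For $p\in K$, let $\Gamma(p)=\{v\in V\setminus\{0\}:p\in K_v\}$. By (9), this is a nonempty open cone in $V$. If $v,w\in\Gamma(p)$, the openness of $K_w$ gives

$$f_2(p)>f_2(p+\varepsilon v)>f_2(p+\varepsilon v+\varepsilon w)$$

for small $\varepsilon>0$, so $\Gamma(p)$ is convex. Its complement in $V$ is convex by (9) and (Q). Therefore

$$\Gamma(p)=\{v\in V:c(p)^\top v<0\}$$

for a unique unit vector $c(p)\in V$.

The map $c(\cdot)$ is continuous on $K$. Indeed, let $p_k\to p\in K$ and $c(p_k)\to c'$. Since each $K_v$ is open, $c'^\top v\le0$ for all $v\in\Gamma(p)$, and so $c'=c(p)$.

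*Step 4.* We show that $c(\cdot)$ is constant. Let $p,p'\in K$ with $p-p'\in A(p)$. If $p'\in K_v$, the convex set $K_v\cup W(p)$ contains $p'$ and $p+\varepsilon(p-p')$. It therefore contains $p$, which means that $p\in K_v$. Hence $\Gamma(p')\subseteq\Gamma(p)$, and $c(p')=c(p)$. So $c(\cdot)$ is constant on the open set $K\cap(p-A(p))$.

Every $p_0\in K$ that is not a global maximizer of $f_1$ lies in such a set: take $p=p_0+\varepsilon w$ with $w\in A(p_0)$ and $\varepsilon>0$ small. The global maximizers form a convex set with empty interior, so they lie in a hyperplane. The map $c(\cdot)$ is constant on each of the at most two convex parts of $K$ off this hyperplane. By continuity it is constant on $K$.

Let $c$ be this constant, or any nonzero vector of $V$ if $K=\emptyset$. Then $K_v=K$ when $c^\top v<0$, and $K_v=\emptyset$ otherwise. Now (9) gives (b), and (10) gives (a). ∎

**Corollary 3** *Assume* (H), *and suppose that $f_2$ is not constant on any nonempty open subset of a fiber. Then* (EC) *holds if and only if $f_1$ is quasiconcave and*

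$$f_2(x_1,x_2)=h(x_1,d^\top x_2),$$

*where $d\in\mathbb R^{n_2}\setminus\{0\}$ is fixed and $h$ is strictly increasing in its second argument.*

*Proof* In Theorem 3, a point of $C\setminus K$ minimizes the quasiconcave function $f_2$ on its fiber. This makes $f_2$ constant on an open subset of that fiber. Hence $K=C$. In that case (a) is automatic and (b) says that $f_2\sim L_c$, with $c=(0,d)$. ∎

*Remark 2* A nontrivial indifference region can occur. On $\mathbb R^2$, the pair $f_1=x_2$, $f_2=\max\{0,x_2\}$ satisfies Theorem 3 with $K=\{x_2>0\}$.

*Remark 3* Henke et al. [10] showed that a linear bilevel problem can be reformulated without coupling constraints. For the extreme point property of a given nonlinear pair, these constraints do matter. On $\mathbb R^2$, the pair $f_1=f_2=-x_2^2$ satisfies (E) by Corollary 1 and fails (EC) by Corollary 3.

## 6 Conclusions

For continuous objectives on an open convex set satisfying (H), we have characterized the extreme point property of optimistic bilevel problems over all polytopes, with and without coupling constraints.

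Without coupling constraints, quasiconcavity must be supplemented by one condition: along a fixed direction, a conflict cannot end in a tie that matters to the leader. Every failure is already visible on a segment or a trapezoid. The condition forces the follower to be cooperative, adversarial or ordinally linear at each point. With coupling constraints, only the linear behavior survives, apart from the indifference region in Theorem 3.

The theorems of [5,7] remain applicable to individual instances with unique replies. Our results identify the objectives for which vertex enumeration is valid on every instance, with no need to verify uniqueness. Example 2 shows that further pairs appear when (H) fails. We have not classified those pairs, nor treated the pessimistic approach.
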